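\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\fix}{{\rm fix}}
\newcommand{\seq}{{\rm seq}}

\begin{document}

\title{Maximal information of fixed and sequential designs for nonlinear regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest expected Kullback-Leibler distance between prior and posterior that $N$
observations can produce when both the prior and the design are optimized. For regular single index
models $p(y|x^T\theta)$, with $x$ and $\theta$ in Euclidean balls of dimension $k\gg\sqrt N$, we find
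this quantity to first order, with exact constants, for fixed and for sequential designs. Fixed
designs asymptotically need at least $1.544\ldots$ times as many observations, with equality in
linear and logistic regression.

For regular identifiable models with fixed $k$ and compact design and parameter spaces we obtain
expansions with error $o(1)$. The Jeffreys prior criterion $\int|M(\xi,\theta)|^{1/2}d\theta$ solves
the problem for fixed designs. For sequential designs it is replaced by
$\int\kappa(\theta)\max_\xi|M(\xi,\theta)|^{1/2}d\theta$, where $\kappa$ is defined by a Gaussian
limit experiment and $1\le\kappa\le(e/2)^{k/2}$. If $k\ge2$ and each observation has Fisher
information of rank at most one, then $\kappa\ge e^{ck}$ with a universal constant $c>0$.
\end{abstract}

\section{Introduction}\label{sec1}

The expected Kullback-Leibler distance between prior and posterior is used in two ways. Lindley
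(1956) maximizes it over experiments to choose a design, and Bernardo (1979) maximizes it over priors
to define a non-informative prior. For a regular model with identically distributed observations the
second problem leads to the Jeffreys prior [see Clarke and Barron (1994)]. In regression models this
prior depends on the design $\xi$, so the two problems are coupled. Burghaus and Dette (2013) insert
the Jeffreys prior into a large sample approximation and arrive at the non-concave criterion
\begin{equation}\label{PhiJ}
\Phi_J(\xi)=\int_\Theta|M(\xi,\theta)|^{1/2}d\theta ,
\end{equation}
where $M(\xi,\theta)$ is the information matrix [see also Polson (1992) and Firth and Hinde (1997)].
Behind this criterion is the question of how much can be learned from $N$ observations at all. In a
nonlinear model a full answer has to include sequential designs, because good experimental
conditions depend on the unknown parameter.

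For a given smooth prior and a fixed number of parameters, sequential maximization of the information
is governed by local $D$-optimality [see Paninski (2005) and Kujala (2016)]. Sun and Berger (2008)
derive non-informative priors for a given stopping rule. In high dimensions Arias-Castro et al.\
(2013) show that sequential design improves the minimax error for sparse vectors only slightly. The
order $\sqrt N$ for parameters in a Euclidean ball is familiar from worst-case prediction [see
Cesa-Bianchi et al.\ (1996)], and Liu et al.\ (2024) characterize the worst-case logarithmic regret
for sequentially chosen covariates. These results do not determine the joint maximum of the expected
information over priors and sequential designs.

We determine this maximum in two regimes. The first is that of regular single index models
$p(y|x^T\theta)$ with $|x|\le1$, $|\theta|\le B$ and dimension $k\gg\sqrt N$. Let $\iota(\eta)>0$ be
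the Fisher information of $p(y|\eta)$ and put $\psi(q)=\max_{|c|\le1}(1-c^2)\iota(c\sqrt q)$. We prove
that the maximal information of fixed and sequential designs satisfies
$$
U_N^\fix\sim\gamma\Bigl(N\max_{0\le q\le B^2}(B^2-q)\psi(q)\Bigr)^{1/2},\qquad
U_N^\seq\sim\frac12\Bigl(N\int_0^{B^2}\psi(q)\,dq\Bigr)^{1/2},
$$
where $\gamma=0.4023\ldots$ A sequential design thus gains in two ways. It collects the whole area
under $\psi$ instead of the largest rectangle, which is an effect of nonlinearity. It also replaces
$\gamma$ by $1/2$, and this happens even in the linear model, where the Fisher information does not
depend on the parameter.

The second regime is that of regular identifiable models with fixed $k$ and compact design and
parameter spaces. Here \eqref{PhiJ} gives the correct answer for fixed designs. For sequential designs
one might expect that it suffices to move the maximum over $\xi$ inside the integral. We show that
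this is false whenever locally $D$-optimal designs need more than one support point. We characterize
the correct constant and the limit of the optimal priors, which no longer refers to a particular
design.

The problem is stated in Section \ref{sec2}. Section \ref{sec3} introduces our main tool, a Gaussian
limit experiment, and contains the construction behind the constant $1/2$. Single index models are
treated in Section \ref{sec4}, and models with a fixed number of parameters in Section \ref{sec5}.

\section{Designs and most informative priors}\label{sec2}

An observation at the condition $x\in\X$ has density $p(y|\theta,x)$, where
$\theta\in\Theta\subset\R^k$. A {\it fixed design} is a list $x_1,\dots,x_N\in\X$. In a
{\it sequential design} $x_t$ is a measurable function of $Y_1,\dots,Y_{t-1}$ and of an auxiliary
random variable, which is independent of $\theta$ and is counted as part of the data $\mathbf Y$. In
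both cases the sample size is exactly $N$. For a prior $\pi$ and a design $\Xi$ the expected
Kullback-Leibler distance between posterior and prior is the mutual information
$U(\pi,\Xi)=\MI(\theta;\mathbf Y)$. We define
$$
U_N^\fix=\sup_\pi\ \sup_{\Xi\text{ fixed}}U(\pi,\Xi),\qquad
U_N^\seq=\sup_\pi\ \sup_{\Xi\text{ sequential}}U(\pi,\Xi),
$$
where $\pi$ ranges over all probability measures on $\Theta$. A sequence $(\pi_N,\Xi_N)$ is
{\it asymptotically optimal} if it attains the supremum in question up to $o(1)$.

Logarithms are natural, $H$ denotes entropy, and $|\cdot|$ is the Euclidean norm of a vector or the
determinant of a matrix. Matrix inequalities refer to the Loewner order.

Let $A_1,A_2,\dots$ be a finite partition of the parameter space, let $\pi_j=\pi(A_j)$, and suppose
that $U(\pi(\cdot|A_j),\Xi)\le c_j$. The chain rule gives
\begin{equation}\label{union}
U(\pi,\Xi)\le\sum_j\pi_j(c_j-\log\pi_j)
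=\log\sum_je^{c_j}-\KL\Bigl((\pi_j)\,\Big\|\,\Bigl(\frac{e^{c_j}}{\sum_ie^{c_i}}\Bigr)\Bigr).
\end{equation}

\section{A Gaussian limit experiment}\label{sec3}

Let $\M$ be a compact convex set of non-negative definite $d\times d$ matrices. A {\it plan} for $\M$
is a continuous martingale $(S_t)_{0\le t\le1}$ in $\R^d$, on some filtered space with probability
$P_0$, such that $S_0=0$ and the quadratic variation is $J_t=\int_0^tM_sds$ with $M_s\in\M$. For
$h\in\R^d$ let $P_h$ have the $P_0$-density
$$
\Lambda(h)=\exp\bigl(h^TS_1-\tfrac12h^TJ_1h\bigr).
$$
Under $P_h$ one observes $dS_t=M_th\,dt+M_t^{1/2}dW_t$ with a Brownian motion $W$. Thus $M_t$ is the
information matrix of the design used at time $t$. For a compactly supported prior $\nu$ the
information of the plan is
\begin{equation}\label{Uplan}
U(\nu,S)=\int E_0f(\Lambda(h))\,\nu(dh)-E_0f\Bigl(\int\Lambda(h)\,\nu(dh)\Bigr),\qquad f(u)=u\log u .
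\end{equation}
Let $m_t$ and $C_t$ be the posterior mean and covariance matrix at time $t$. They are bounded
continuous functions of $(S_t,J_t)$. We use two classical facts about the joint law of $h$ and the
observations:
\begin{equation}\label{filter}
U(\nu,S)=\frac12E\int_0^1\tr(M_tC_t)\,dt,\qquad
C_t+\int_0^tC_sM_sC_s\,ds\ \text{ is a martingale}.
\end{equation}
The first is Duncan's formula with feedback [see Kadota et al.\ (1971)]. The second follows from the
filtering equation $dm_t=C_t(dS_t-M_tm_tdt)$ [see Liptser and Shiryaev (2001)].

A plan is {\it simple} if it consists of finitely many stages of equal length, in each of which $M_t$
is constant and is drawn from a finite subset of $\M$, with probabilities depending continuously on
the matrices and the increments of $S$ of the earlier stages.

To connect plans with designs, consider densities $p_n(y|h,x)$, with $h$ in a compact set and $\X$
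compact, such that
\begin{equation}\label{array}
\begin{gathered}
\frac{p_n(y|h,x)}{p_n(y|0,x)}=1+\frac{h^T\ell_n(y,x)}{\sqrt n}+r_n(y,h,x),\qquad E_0r_n^2=o(1/n),\\
E_0\ell_n=0,\qquad E_0|\ell_n|^4=O(1),\qquad E_0\ell_n\ell_n^T\to I(x),
\end{gathered}
\end{equation}
uniformly in $h$ and $x$. Assume that $I$ is continuous, and let $\M$ be the convex hull of $I(\X)$.
For a design with $n$ observations put
$$
S^{(n)}=n^{-1/2}\sum_{t=1}^n\ell_n(Y_t,x_t),\qquad J^{(n)}=n^{-1}\sum_{t=1}^nI(x_t).
$$
We say that designs {\it converge} to a plan if, under $h=0$, the pair $(S^{(n)},J^{(n)})$ converges
in law to $(S_1,J_1)$. Convergence of plans is defined in the same way.

\begin{lemma}\label{transfer}
Assume \eqref{array}.
\begin{itemize}
\item[(a)] Every sequence of designs has a subsequence converging to a plan for $\M$. Fixed designs
with $J^{(n)}\to M$ converge to the constant plan $M_t\equiv M$.
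\item[(b)] Every plan is a limit of simple plans. Every simple plan is the limit of designs whose
rules use only the values $\ell_n(Y_t,x_t)$ and do not otherwise depend on $p_n$.
\item[(c)] If designs or plans converge to $S$ and the priors converge weakly to $\nu$, then the
information converges to $U(\nu,S)$. The joint law of $(h,S^{(n)},J^{(n)})$ converges as well.
\end{itemize}
\end{lemma}

{\bf Proof.} (a) The partial sums of $S^{(n)}$ form martingales with bounded fourth moments, whose
largest jump tends to zero in probability. Their predictable variations differ by $o(1)$ from the
partial sums of $J^{(n)}$, whose difference quotients on the grid $\{t/n\}$ lie in $\M$. The pair of
processes is therefore tight with continuous limits $(S,J)$ [see Jacod and Shiryaev (2003), Theorem
VI.4.13]. By uniform integrability $S$ and $SS^T-J$ are martingales, and $dJ_t/dt\in\M$ almost
everywhere. The second assertion is the central limit theorem.

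(b) Write $S=\int M^{1/2}dW$ on an extended space. On each interval of a fine grid replace $M_t$ by its
average over the preceding interval, rounded to a fine net in $\M$; on the first interval use any
point of the net. The resulting pairs converge to $(S_1,J_1)$ in $L^2$. The conditional probabilities
of each new matrix, given the earlier matrices and increments, can be approximated in $L^1$ by
continuous ones. This changes the joint law arbitrarily little and produces a simple plan.

To imitate a simple plan, represent each of its matrices by a finitely supported measure on $\X$. Split
the sample into batches, allocate each batch by rounding the selected measure, and use the increments
of $S^{(n)}$ in place of those of $S$. Convergence follows from the central limit theorem by induction
over the batches.

(c) The likelihood ratio $\Lambda_n(h)$ is a product of factors \eqref{array}, so
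$E_0\Lambda_n(h)^2\le(1+O(1/n))^n=O(1)$. The remainders $r_n$ are martingale differences, and a Taylor
expansion gives
$$
\log\Lambda_n(h)=h^TS^{(n)}-\tfrac12h^TJ^{(n)}h+o_P(1),
$$
where the convergence in probability is uniform in $h$. By uniform integrability the corresponding
approximation of $\Lambda_n(h)$ holds in $L^1$ on each event $\{|S^{(n)}|\le C\}$, uniformly in $h$.
It may therefore be integrated with respect to the prior. Formula \eqref{Uplan} also holds for
$\Lambda_n$, and the second moment bound allows passage to the limit in it and in the joint law. For
plans the same argument applies without the error term. \hfill$\Box$

\medskip
Now let $\mathcal B_d=\{M\ge0:\tr M\le1\}$, the set of information matrices for linear regression on
the unit ball of $\R^d$. The next proof magnifies the remaining uncertainty after each observation,
as in the feedback scheme of Schalkwijk and Kailath (1966). Here the parameter cannot react to the
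data, so the magnification has to be carried out by linear functionals of bounded norm. We obtain
them from the conformal centering of Hersch (1970) and Douady and Earle (1986).

\begin{theorem}\label{ball}
Every plan for $\mathcal B_d$ and every prior $\nu$ on $\{|h|\le R\}$ satisfy
\begin{equation}\label{CS}
4U(\nu,S)^2\le E|m_1|^2\le R^2 .
\end{equation}
Conversely, for every $\eps>0$ there exist $d$, $R>0$, such a prior and a simple plan with
$U(\nu,S)\ge(1-\eps)R/2$.
\end{theorem}

{\bf Proof.} For $M\in\mathcal B_d$ we have $(\tr MC)^2\le\tr(CMC)$. Hence \eqref{filter} gives
$4U^2\le\tr C_0-E\tr C_1=E|m_1-m_0|^2\le E|m_1|^2$, which proves \eqref{CS}.

For the converse fix a small $\eps>0$ and a large number $A$. Define $L$ and $r\in(0,1)$ by
$$
L=(1+\eps)^4A^2/4=-\log(1-r^2),
$$
and choose $l$ with $r^{l+1}/(1-r)\le\eps$. Let $\zeta$ be uniform on the circle $|\zeta|=r$ in
$\mathbb C$, and let $\nu$ be the law of
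$$
h=A\bigl(\zeta^j/\sqrt j\bigr)_{j=1}^l\in\mathbb C^l=\R^{2l}.
$$
Then $|h|\le R:=A\sqrt L=(1+\eps)^2A^2/2$. For $|z|<1$ consider the M\"obius map
$$
\phi_z(\zeta)=\frac{\zeta-z}{1-\bar z\zeta}=-z+\sum_{j\ge1}g_j\zeta^j,\qquad
g_j=(1-|z|^2)\bar z^{\,j-1}.
$$
Since $\sum_jj|g_j|^2=1$, the real and imaginary parts of $A\sum_{j\le l}g_j\zeta^j$ are linear
functionals of $h$ of norm at most one. Observe each of them for time $1/(2n)$. After normalization
and a known shift this yields
\begin{equation}\label{round}
aF_z(\zeta)+Z,\qquad a=\frac A{\sqrt{2n}},\qquad F_z(\zeta)=-z+\sum_{j\le l}g_j\zeta^j ,
\end{equation}
where $Z$ is standard normal in $\R^2$ and $|F_z(\zeta)-\phi_z(\zeta)|\le\eps$. The plan consists of
$n$ such rounds.

To choose $z$, put
$$
V_z(\zeta)=1-|\phi_z(\zeta)|^2=\frac{(1-|z|^2)(1-r^2)}{|1-\bar z\zeta|^2},
$$
and let $E_t$ be the posterior expectation before round $t$. The function
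$z\mapsto E_t\log V_z(\zeta)$ tends to $-\infty$ as $|z|\to1$, and its derivative with respect to
$\bar z$ is $E_t\phi_z(\zeta)/(1-|z|^2)$. In round $t$ we use a measurably chosen maximizer $z_t$. Then
$E_t\phi_{z_t}(\zeta)=0$, and the centered signal $F'=F_{z_t}(\zeta)-E_tF_{z_t}(\zeta)$ satisfies
$$
E_t|F'|^2\ge1-E_tV_{z_t}(\zeta)-2\eps .
$$
The conditional information of the round equals $\frac12a^2E_t|F'|^2$ minus the Kullback-Leibler
distance of the law of $aF'+Z$ from that of $Z$. This distance is bounded by the $\chi^2$-distance
$E_t\exp(a^2\langle F',F''\rangle)-1=O(a^4)$, where $F''$ is a conditionally independent copy of $F'$.
Consequently
\begin{equation}\label{gadget}
U(\nu,S)\ge\frac{A^2}4\Bigl(1-2\eps-\max_tEV_{z_t}(\zeta)\Bigr)-O(A^4/n).
\end{equation}

It remains to bound $EV_{z_t}(\zeta)$. Let $Q$ be the law under which the observations \eqref{round}
are independent standard normal vectors, independent of $\zeta$, with $z_t$ computed by the same rule.
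Averaging over the circle gives
$$
E_QV_{z_t}(\zeta)=E_Q\frac{(1-|z_t|^2)(1-r^2)}{1-r^2|z_t|^2}\le e^{-L}.
$$
Since $|F_z|\le1+\eps$, the density $\Lambda$ of the true joint law with respect to $Q$ satisfies
$$
E_Q\Lambda^{1+\eps}\le\exp\bigl(\tfrac12\eps(1+\eps)^3na^2\bigr)=\exp\bigl(\eps L/(1+\eps)\bigr).
$$
H\"older's inequality and $0\le V_z\le1$ now yield
$$
EV_{z_t}(\zeta)\le\exp\Bigl(\frac{\eps L}{(1+\eps)^2}-\frac{\eps L}{1+\eps}\Bigr)
=\exp\Bigl(-\frac{\eps^2L}{(1+\eps)^2}\Bigr)\le\eps
$$
if $A$ is large. For large $n$ we obtain $U\ge(1-4\eps)(1+\eps)^{-2}R/2$ from \eqref{gadget}. By Lemma
\ref{transfer} the plan can be replaced by a simple one with arbitrarily small loss. Since $\eps$ was
arbitrary, the assertion follows. \hfill$\Box$

\section{Single index models with many parameters}\label{sec4}

In this section $B>0$ is fixed and
$$
p(y|\theta,x)=p(y|x^T\theta),\qquad\X=\{x\in\R^k:|x|\le1\},\qquad
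\Theta=\{\theta\in\R^k:|\theta|\le B\}.
$$
We impose the following condition for $\eta$ in a neighborhood of $[-B,B]$.
\begin{itemize}
\item[(S)] The densities $p(y|\eta)$ are positive. They have a score $\ell_\eta(y)$ which is continuous
in $\eta$, with $E_\eta\ell_\eta^8$ bounded and $\iota(\eta)=E_\eta\ell_\eta^2$ positive and
continuous. Uniformly in $\eta$, as $\delta\to0$,
$$
E_\eta\Bigl(\frac{p(Y|\eta+\delta)}{p(Y|\eta)}-1-\delta\ell_\eta(Y)\Bigr)^2=O(\delta^4).
$$
\end{itemize}
This covers logistic and Poisson regression, and normal regression with known variance and mean
$\mu(x^T\theta)$, where $\mu$ is twice continuously differentiable and $\mu'\neq0$. Condition (S)
implies, uniformly in $\eta$,
\begin{equation}\label{local}
\begin{gathered}
E_{\eta+\delta}\ell_\eta=\iota(\eta)\delta+O(\delta^2),\qquad
E_{\eta+\delta}\ell_\eta^2=\iota(\eta)+O(\delta),\\
\KL(P_{\eta+\delta}\|P_\eta)=\bigl(\tfrac12\iota(\eta)+o(1)\bigr)\delta^2 .
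\end{gathered}
\end{equation}
For the last relation note that $(1+u)\log(1+u)-u$ lies between $0$ and $u^2$ and is asymptotic to
$u^2/2$ at zero. Define
$$
\psi(q)=\max_{|c|\le1}(1-c^2)\,\iota(c\sqrt q),\qquad
\gamma=\max_{s>0}\frac{\log(1+s^2)}{2s}=0.4023\ldots
$$
The function $\psi$ is continuous on $[0,B^2]$. It is non-decreasing, because
$\psi(q)=\max_{\eta^2\le q}(1-\eta^2/q)\iota(\eta)$ for $q>0$. The maximization defining $\gamma$ is
known from the optimization of linear Gaussian channels with several antennas [see Chiurtu and
Rimoldi (2000)]. Finally, put
$$
K_\fix=\max_{0\le q\le B^2}(B^2-q)\psi(q)=\max_{|\eta|\le B}(B-|\eta|)^2\iota(\eta),\qquad
K_\seq=\int_0^{B^2}\psi(q)\,dq .
$$

\begin{theorem}\label{main}
Assume (S). If $N\to\infty$ and $k/\sqrt N\to\infty$, then
$$
\frac{U_N^\fix}{\sqrt N}\to\gamma\sqrt{K_\fix},\qquad
\frac{U_N^\seq}{\sqrt N}\to\frac12\sqrt{K_\seq}.
$$
The corresponding upper bounds hold without any condition on $k$.
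\end{theorem}

{\bf Proof.} {\it Step 1: side information.} For the upper bounds we give the experimenter a small
amount of additional information, by which every index $\eta_t=x_t^T\theta$ becomes nearly known. The
idea of reporting only the mistakes of an online learner is taken from Ben-David et al.\ (2009).

Let $\eps=N^{-1/5}$. We maintain an orthonormal system $e_1,e_2,\dots$, initially empty, and write $P$
for the projection onto its span. To {\it process} the point $x_t$ means the following. If
$|(x_t-Px_t)^T\theta|>\eps$, adjoin the vector $e=(x_t-Px_t)/|x_t-Px_t|$ and report $t$ and
$[e^T\theta]$. Here $[\cdot]$ denotes rounding towards zero to a multiple of $1/N$. Otherwise report
nothing.

Each adjoined vector satisfies $|e^T\theta|>\eps$, so there are at most $B^2/\eps^2$ reports. Their list
has entropy $O(N^{2/5}\log N)=o(\sqrt N)$. Put $w=\sum_j[e_j^T\theta]e_j$ and $q=|w|^2$. Because of the
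direction of rounding $w^T\theta\ge q$, and hence
\begin{equation}\label{rest}
|\theta-w|^2\le B^2-q .
\end{equation}
Immediately after $x_t$ has been processed, the vector $z_t=x_t-Px_t$ satisfies
\begin{equation}\label{loc}
\eta_t=x_t^Tw+z_t^T\theta+O(N^{-4/5}),\qquad|z_t^T\theta|\le\eps,\qquad
\iota(x_t^Tw)|z_t|^2\le\psi(q).
\end{equation}
The last inequality holds because $x_t^Tw=c\sqrt q$ with $c^2\le|Px_t|^2\le1-|z_t|^2$. All error
terms in Steps 2 and 3 are uniform in $k$, the prior and the design.

\medskip
{\it Step 2: upper bound for sequential designs.} Process $x_t$ just before $Y_t$ is observed. Let
$\mathcal G_t$ be the $\sigma$-field of everything known at that moment, including the reports, and let
$q_t$ be the current value of $q$. Let $\mathcal G_{N+1}$ contain $Y_N$ as well. Write
$E_t=E(\cdot|\mathcal G_t)$ and
$$
m_t=E_t\theta,\qquad\Delta_t=m_{t+1}-m_t,\qquad\bar\eta_t=E_t\eta_t,\qquad
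v_t=E_t(\eta_t-\bar\eta_t)^2 .
$$
Given $\theta$ and $\mathcal G_t$, the observation $Y_t$ has law $P_{\eta_t}$. Its conditional
information is at most $E_t\KL(P_{\eta_t}\|P_{\bar\eta_t})$, and $|\eta_t-\bar\eta_t|=O(\eps)$. The
chain rule and \eqref{local} give
\begin{equation}\label{chain}
U(\pi,\Xi)\le o(\sqrt N)+\bigl(\tfrac12+o(1)\bigr)E\sum_{t=1}^N\iota(\bar\eta_t)v_t .
\end{equation}
The terms with $v_t<1/N$ contribute $O(1)$. For the other terms we use
$z_t^T(\theta-m_t)=\eta_t-\bar\eta_t+O(N^{-4/5})$ and \eqref{local} to obtain
$$
E_t\bigl[z_t^T\Delta_t\,\ell_{\bar\eta_t}(Y_t)\bigr]
=E_t\bigl[z_t^T(\theta-m_t)\,\ell_{\bar\eta_t}(Y_t)\bigr]=(1+o(1))\,\iota(\bar\eta_t)v_t .
$$
By the Cauchy-Schwarz inequality, \eqref{local} and \eqref{loc}, the left-hand side is at most
$(1+o(1))(\psi(q_t)E_t|\Delta_t|^2)^{1/2}$. Thus \eqref{chain} implies
$$
U(\pi,\Xi)\le o(\sqrt N)+\bigl(\tfrac12+o(1)\bigr)
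\Bigl(N\,E\sum_t\psi(q_t)|\Delta_t|^2\Bigr)^{1/2}.
$$
For $0\le s\le B^2$ let $\tau$ be the first time with $q_\tau>s$. Martingale increments are orthogonal,
so \eqref{rest} gives $E_\tau\sum_{t\ge\tau}|\Delta_t|^2\le E_\tau|\theta-m_\tau|^2\le B^2-s$ on
$\{\tau\le N\}$. Hence $E\sum_t1\{q_t>s\}|\Delta_t|^2\le B^2-s$. Integration with respect to
$d\psi(s)$ yields
$$
E\sum_t\psi(q_t)|\Delta_t|^2\le\psi(0)B^2+\int_0^{B^2}(B^2-s)\,d\psi(s)=K_\seq ,
$$
which proves the upper bound.

\medskip
{\it Step 3: upper bound for fixed designs.} Before any observation is taken, process
$x_1,\dots,x_N$ cyclically until a whole cycle produces no report. Then \eqref{loc} holds for all $t$
with the same $P$, $w$ and $q$. At a cost of $o(\sqrt N)$ we may condition on the reports.

Let $\eta_t^0=x_t^Tw$ and $\iota_t=\iota(\eta_t^0)$. Let $A$ be the matrix with rows
$\sqrt{\iota_t}z_t^T$, and put $s=A\theta=A(\theta-w)$ and $\Sigma=E(\theta-w)(\theta-w)^T$. The
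singular values of $A\Sigma^{1/2}$ have sum at most
$(\tr A^TA\cdot\tr\Sigma)^{1/2}\le\sqrt{NK_\fix}$, by \eqref{rest} and \eqref{loc}. Therefore
\begin{equation}\label{logdet}
\log|I_N+A\Sigma A^T|\le2\gamma\sqrt{NK_\fix}.
\end{equation}
The Cholesky decomposition provides a strictly lower triangular matrix $T$ with
$$
(I_N-T)(I_N+A\Sigma A^T)(I_N-T)^T={\rm diag}(1+d_t),\qquad0\le d_t\le Es_t^2=O(\eps^2).
$$
It follows that $T$ has bounded operator norm. Taking traces and determinants, we find
\begin{equation}\label{chol}
E|s-Ts|^2+\tr TT^T=\sum_td_t=(1+o(1))\log|I_N+A\Sigma A^T| .
\end{equation}
By \eqref{local} the variables $\tilde Y_t=\ell_{\eta_t^0}(Y_t)/\sqrt{\iota_t}$ are, given $\theta$,
independent with means $s_t+O(\eps^2)$ and variances $1+o(1)$. Since $N\eps^4=o(\sqrt N)$, relations
\eqref{logdet} and \eqref{chol} show that
$$
E|s-T\tilde Y|^2\le2\gamma\sqrt{NK_\fix}+o(\sqrt N).
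$$
Let $\hat\eta_t-\eta_t^0$ be the truncation of $(T\tilde Y)_t/\sqrt{\iota_t}$ to $[-\eps,\eps]$. It
depends only on $Y_1,\dots,Y_{t-1}$, so $\prod_tp(y_t|\hat\eta_t)$ is a probability density. The
information is at most the expected Kullback-Leibler distance of the sampling distribution from this
density, that is, at most
$$
\sum_tE\KL(P_{\eta_t}\|P_{\hat\eta_t})
\le\bigl(\tfrac12+o(1)\bigr)E|s-T\tilde Y|^2+o(\sqrt N)\le\gamma\sqrt{NK_\fix}+o(\sqrt N).
$$

\medskip
{\it Step 4: lower bound for sequential designs.} We use many copies of the construction in Theorem
\ref{ball}. The part of $\theta$ that has already been learned serves to move the index to a
favorable value.

Fix a new $\eps\in(0,1)$ and take $d$, $R$, $\nu$ and a simple plan $S$ from Theorem \ref{ball}. By
\eqref{CS},
$$
Eh^Tm_1=E|m_1|^2=\rho R^2\quad\text{with}\quad(1-\eps)^2\le\rho\le1 .
$$
Fix an integer $G$. For $g=1,\dots,G$ put $q_g=\rho(g-1)B^2/G$ and $\psi_g=\psi(q_g)$. Let $c_g$ attain
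the maximum defining $\psi(q_g)$, and let $\eta_g=c_g\sqrt{q_g}$. Note that $c_1=0$. Define
$$
\Psi=\frac{B^2}G\sum_g\psi_g,\qquad n=\bigl\lfloor R\sqrt{N/\Psi}\bigr\rfloor,\qquad
b_g=\Bigl\lfloor\frac{n\psi_gB^2}{GR^2}\Bigr\rfloor .
$$
The parameter consists of $G$ groups $\theta^{(g)}$, and group $g$ consists of $b_g$ blocks of $d$
coordinates. Under the prior all blocks are independent, a block in group $g$ equals
$h/\sqrt{n\psi_g}$ with $h\sim\nu$, and all other coordinates vanish. This requires $O(\sqrt N)$
coordinates and ensures $|\theta|\le B$. Each block receives $n$ observations, and
$n\sum_gb_g\le N$.

The groups are treated in order. Let $u_g$ be the unit vector in the direction of the estimate of
$(\theta^{(1)},\dots,\theta^{(g-1)})$ defined below, with $u_g=0$ if $g=1$ or the estimate vanishes.
For a block in group $g$ we use the conditions
$$
x=c_gu_g+\sigma\sqrt{1-c_g^2}\,v ,
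$$
where $v$ lies in the unit ball of the block and $\sigma$ is a new random sign for each observation.
The index is then
$$
x^T\theta=\eta^0+\frac{\sigma v^Th}{\sqrt{n\,\iota(\eta_g)}},\qquad\eta^0=c_gu_g^T\theta .
$$
Condition on the parameters and data of the earlier groups, which determine $\eta^0$, and regard
$(\sigma,Y)$ as the observation. Along any sequence $\eta^0\to\eta_g$ condition \eqref{array} holds with
$$
\ell_n=\sigma v\,\ell_{\eta_g}(Y)/\sqrt{\iota(\eta_g)},\qquad I(v)=vv^T .
$$
Indeed, the sign makes $\ell_n$ centered, and (S) implies $E_{\eta^0}\ell_{\eta_g}^4=O(1)$ and
$E_{\eta^0}(\ell_{\eta^0}-\ell_{\eta_g})^2\to0$. We choose the vectors $v$ by the rule that Lemma
\ref{transfer}(b) provides for $S$. This rule does not involve the unknown $\eta^0$. We estimate the
block by $m_1(S^{(n)},J^{(n)})/\sqrt{n\psi_g}$.

We claim that $\eta^0\to\eta_g$ in probability for each $g$. This is trivial for $g=1$. Suppose it holds
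up to group $g$. The blocks of this group are conditionally independent and identically distributed.
By Lemma \ref{transfer}(c) and the law of large numbers for bounded variables, the estimate
$\hat\theta^{(g)}$ satisfies
$$
|\hat\theta^{(g)}|^2\to\rho B^2/G,\qquad(\hat\theta^{(g)})^T\theta^{(g)}\to\rho B^2/G
$$
in probability. The same holds for the earlier groups. Hence $u_{g+1}^T\theta\to\sqrt{q_{g+1}}$, which
proves the claim.

By the chain rule, the total information is at least the sum over $g$ of the information between
$\theta^{(g)}$ and the data of group $g$, given the earlier parameters and data. Lemma
\ref{transfer}(c) and Fatou's lemma therefore give
$$
U_N^\seq\ge(U(\nu,S)-o(1))\sum_gb_g\ge\Bigl(\frac{1-\eps}2-o(1)\Bigr)\sqrt{N\Psi}.
$$
Finally, $\Psi\to K_\seq$ as $G\to\infty$ and $\eps\to0$.

\medskip
{\it Step 5: lower bound for fixed designs.} Let $s_0$ attain the maximum defining $\gamma$, and
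consider the constant plan $I_d/d$ with $R=ds_0$. This is a Gaussian channel which is used $d$ times
with power constraint $s_0^2$ and has capacity $\frac12\log(1+s_0^2)=\gamma s_0$ per use. By Shannon's
theorem there are, for large $d$, priors on $\{|h|\le R\}$ with information at least $(\gamma-\eps)R$
[see Cover and Thomas (2006), Chapter 9].

Choose $q$ and $c$ with $(B^2-q)(1-c^2)\iota(c\sqrt q)=K_\fix$. Fix the first coordinate of $\theta$ at
$\sqrt q$ and that of each $x_t$ at $c$. In the remaining coordinates use a single group as in Step 4,
without random signs, with $n=\lfloor R\sqrt{N/K_\fix}\rfloor$ and $\lfloor nK_\fix/R^2\rfloor$ blocks
of the form $h/\sqrt{n\psi(q)}$. In each block let $v$ run cyclically through the coordinate vectors.
This design is fixed, and Lemma \ref{transfer} gives
$U_N^\fix\ge(\gamma-\eps-o(1))\sqrt{NK_\fix}$. \hfill$\Box$

\begin{example}
{\rm By Theorem \ref{main}, fixed designs need asymptotically
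$$
\frac1{4\gamma^2}\cdot\frac{K_\seq}{K_\fix}\ge\frac1{4\gamma^2}=1.544\ldots
$$
times as many observations as sequential designs to reach the same maximal information. Equality
holds if $\iota$ is maximal at zero, because $\psi$ is then constant. Thus $U_N^\seq\sim B\sqrt N/2$ in
linear regression with unit variance, and $U_N^\seq\sim B\sqrt N/4$ in logistic regression.

In Poisson regression $\iota(\eta)=e^\eta$ and $\psi(q)=2e^{s-1}/(s+1)$ with $s=\sqrt{1+q}$. Here
$K_\fix=4e^{B-2}$ for $B\ge2$, and $K_\seq\sim4e^{B-1}$ as $B\to\infty$. The factor tends to
$e/(4\gamma^2)\approx4.2$.

For exponential responses with rate $1+x^T\theta$ and $B<1$ we have $\psi(q)=1/(1-q)$. Hence
$K_\fix=B^2$ and $K_\seq=-\log(1-B^2)$, and the factor is unbounded as $B\to1$.}
\end{example}

\section{Models with a fixed number of parameters}\label{sec5}

We return to general densities $p(y|\theta,x)$, with $k$ fixed, $\X$ a compact metric space and
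$\Theta$ compact. We make two assumptions.
\begin{itemize}
\item[(A1)] For $\theta$ in a neighborhood of $\Theta$ the densities are positive and have a score
$\ell$ with bounded fourth moments. The Fisher information $I(x,\theta)=E_{\theta,x}\ell\ell^T$ is
continuous. Uniformly in $x$ and $\theta$, as $h\to0$,
$$
E_{\theta,x}\Bigl(\frac{p(Y|\theta+h,x)}{p(Y|\theta,x)}-1-h^T\ell\Bigr)^2=o(|h|^2).
$$
\item[(A2)] There is a non-empty open set $\Theta_0\subset\Theta$ with $\Theta\setminus\Theta_0$ of
Lebesgue measure zero. Any two points of $\Theta_0$ give different distributions at some $x$, and each
point of $\Theta_0$ has a non-singular information matrix for some design.
\end{itemize}
For a probability measure $\xi$ on $\X$ let $M(\xi,\theta)=\int I(x,\theta)\xi(dx)$. A fixed design is
identified with its empirical measure. Let $\M_\theta$ be the set of all matrices $M(\xi,\theta)$, and
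put
$$
D(\theta)=\max_\xi|M(\xi,\theta)|^{1/2}.
$$

Let $c(\M,A)$ be the supremum of $U(\nu,S)$ over all plans for $\M$ and all priors on the bounded set
$A\subset\R^k$. It is invariant under translations of $A$, because $S_t-J_th$ is a plan under $P_h$. By
\eqref{union} the set function $e^{c(\M,\cdot)}$ is subadditive. Covering a large cube by smaller ones
shows that
$$
\Gamma_L(\M)=(2\pi e)^{k/2}L^{-k}e^{c(\M,[0,L]^k)}\ \longrightarrow\ \Gamma(\M):=\inf_{L>0}\Gamma_L(\M)
\qquad(L\to\infty),
$$
and that $\Gamma_L\le2^k\Gamma_1$ for $L\ge1$. For a non-singular matrix $T$ we have
$c(T^T\M T,A)=c(\M,TA)$. The covering argument, applied to $T$ and to $T^{-1}$, gives
\begin{equation}\label{equiv}
\Gamma(T^T\M T)=|T^TT|^{1/2}\,\Gamma(\M).
\end{equation}

Suppose that $Z$ is normal with mean $h$ and covariance $\tau^{-1}I_k$. Uniformly over priors on
$[0,L]^k$,
\begin{equation}\label{free}
\MI(h;Z)\le k\log L+\frac k2\log\frac\tau{2\pi e}+o(1)\qquad(L\to\infty).
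\end{equation}
To see this, bound the entropy of each coordinate of $Z$ by its cross entropy with the density
proportional to $\exp(-{\rm dist}(z,[0,L])/\sqrt L)$. For the uniform prior equality holds in
\eqref{free}, because adding noise increases entropy. With \eqref{equiv} it follows that
$\Gamma(\{M\})=|M|^{1/2}$; for singular $M$ compare with $M+\tau I_k$. We define
$$
\kappa(\theta)=\Gamma(\M_\theta)/D(\theta)\ge1,\qquad\theta\in\Theta_0 .
$$
By \eqref{equiv} this number does not depend on the parametrization.

\begin{theorem}\label{fixedk}
Assume (A1) and (A2), and put $a_N=\frac k2\log\frac N{2\pi e}$.
\begin{itemize}
\item[(a)] We have $U_N^\fix=a_N+\log\max_\xi\Phi_J(\xi)+o(1)$. Every weak limit point $(\pi,\xi)$ of
an asymptotically optimal sequence consists of a maximizer $\xi$ of $\Phi_J$ and its Jeffreys prior,
with density proportional to $|M(\xi,\theta)|^{1/2}$.
\item[(b)] We have $U_N^\seq=a_N+\log\int_\Theta\kappa(\theta)D(\theta)d\theta+o(1)$. The priors of
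every asymptotically optimal sequence converge weakly to the distribution with density proportional
to $\kappa D$.
\item[(c)] If $\pi$ has a density and does not depend on $N$, then
$U(\pi,\Xi)\le a_N+\log\int_\Theta D(\theta)d\theta+o(1)$, uniformly over sequential designs.
\end{itemize}
\end{theorem}

{\bf Proof.} We begin with (b). Fix $L$, and let $c_N(\theta)$ be the maximal information of sequential
designs for priors on the cube $\theta+N^{-1/2}[0,L]^k$. By Lemma \ref{transfer},
$c_N(\theta_N)\to c(\M_\theta,[0,L]^k)$ whenever $\theta_N\to\theta$. Hence the limit is continuous in
$\theta$ and the convergence is uniform on a neighborhood of $\Theta$. Cover $\Theta$ by a grid of
such cubes and apply \eqref{union}. The resulting Riemann sums give
$$
\limsup_N\,(U_N^\seq-a_N)\le\log\int_\Theta\Gamma_L(\M_\theta)d\theta .
$$
The upper bound follows by dominated convergence as $L\to\infty$.

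For the lower bound let $K\subset\Theta_0$ be a finite union of closed boxes. There are finitely many
points $x_i$ and bounded functions $g_i$, and a constant $b>0$, such that
$G(\theta)=(E_{\theta,x_i}g_i)_i$ satisfies
\begin{equation}\label{sep}
|G(\theta)-G(\theta')|\ge b|\theta-\theta'|\qquad(\theta,\theta'\in K).
\end{equation}
Indeed, by (A1) the functions $\theta\mapsto E_{\theta,x}g$ are continuously differentiable with
gradients $E_{\theta,x}(g\ell)$. By (A2) they separate points and their gradients span $\R^k$. This
gives \eqref{sep} near each point of $K\times K$, and compactness does the rest.

Take the cubes $Q_j\subset K$, $j\in\mathbb Z^k$, of side $L/\sqrt N$ with corners
$\theta_j=j(L+\sqrt L)/\sqrt N$. On each of them choose a prior and a design $\Xi_j$ with information
$u_j=c_N(\theta_j)-o(1)$. The overall prior selects the index $X$ of a cube with probabilities
proportional to $e^{u_j}$. We first take a pilot sample of size $\lfloor\eps N\rfloor$ at the points
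$x_i$. Let $\hat\theta\in\bigcup_jQ_j$ minimize the distance of $G(\hat\theta)$ from the sample means of
the $g_i$, and let $\hat X$ be the index of its cube. Then we run $\Xi_{\hat X}$.

By \eqref{sep}, $E_\theta|\hat\theta-\theta|^2=O(1/(\eps N))$. Because of the gaps between the cubes,
$E_\theta|\hat X-X|^2=O(1/(\eps L))$. In what follows $o_L(1)$ denotes terms that vanish as
$L\to\infty$ for fixed $\eps$, uniformly in $j$ and for $N$ large depending on $L$. An integer vector
with small second moment has small entropy, so
$$
\MI(X;\mathbf Y)\ge H(X)-H(\hat X-X)=H(X)-o_L(1).
$$
Given $X=j$, let $\mathbf Y'$ be the data from running $\Xi_j$ regardless of the pilot sample, and let
$F=\{\hat X=j\}$. Conditioning on $F$ or $F^c$ changes only the prior of this experiment. Hence
$$
u_j\le H(1_F)+P(F)\MI(\theta;\mathbf Y'|F)+P(F^c)c_N(\theta_j)\le\MI(\theta;\mathbf Y|X=j)+o_L(1),
$$
where we have used $P(F^c)=O(1/(\eps L))$ and $c_N(\theta_j)=O(\log L)$. Adding the two estimates gives
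$$
U^\seq_{N+\lfloor\eps N\rfloor}\ge\log\sum_je^{u_j}-o_L(1)
\ge a_N+\log\int_K\Gamma(\M_\theta)d\theta-o_L(1).
$$
Now let $N\to\infty$, $L\to\infty$, $\eps\to0$ and $K\uparrow\Theta_0$, in this order.

Let $\pi$ be a limit point of asymptotically optimal priors, and let $\pi_L$ have density proportional
to $\Gamma_L(\M_\theta)$ on $\Theta$. Keeping the last term in \eqref{union} and using lower
semicontinuity, we obtain $\KL(\pi\|\pi_L)\le\log(\int\Gamma_L/\int\Gamma)$. Letting $L\to\infty$
identifies $\pi$ and completes the proof of (b).

For (a), pass to a subsequence along which the designs converge weakly to some $\xi$. By Lemma
\ref{transfer} the upper bound then holds with $\M_\theta$ replaced by $\{M(\xi,\theta)\}$, for which
$\Gamma=|M(\xi,\theta)|^{1/2}$. For the lower bound take all $\Xi_j$ equal to one fixed design, which
converges to a maximizer of the continuous functional $\Phi_J$. Together with the pilot sample this is
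a fixed design. The assertion on limit points follows as before.

For (c), consider a plan with the uniform prior on $[0,L]^k$, and reveal in addition the variable $Z$
of \eqref{free}. The posterior at time $t$ is a normal distribution with precision $\tau I_k+J_t$,
restricted to a cube. By the inequality of Brascamp and Lieb (1976), a density $e^{-V}$ on a convex set
with $\nabla^2V\ge T>0$ has covariance at most $T^{-1}$. Hence $C_t\le(\tau I_k+J_t)^{-1}$, and by
\eqref{filter} and \eqref{free} the information is at most
$$
k\log L-\frac k2\log(2\pi e)+\frac12\log\max_{M\in\M}|\tau I_k+M|+o(1)\qquad(L\to\infty).
$$
If $\pi$ has a density, its conditional distributions on the grid cubes are uniform up to $o(1)$ in
total variation, except on cubes of total probability $o(1)$. On the exceptional cubes the information
is bounded, and on the others Lemma \ref{transfer} applies. Use \eqref{union} and let $N\to\infty$,
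$L\to\infty$ and $\tau\to0$. \hfill$\Box$

\medskip
If $\kappa>1$ on a set of positive measure, parts (b) and (c) show that no fixed prior density is
asymptotically optimal, not even the weak limit of the optimal priors. The next result shows that this
is the usual situation. Its lower bounds use priors that oscillate on the scale $N^{-1/2}$; a
precursor is the sequential estimation of an integer mean by Robbins (1970). The upper bound uses a
trace function of the posterior covariance as a potential, a device from stochastic localization [see
Eldan (2013)].

\begin{theorem}\label{kappa}
Assume (A1) and (A2), and let $\theta\in\Theta_0$.
\begin{itemize}
\item[(a)] We have $\kappa(\theta)\le(e/2)^{k/2}$. If $\M_\theta$ has a largest element, in particular
if $k=1$, then $\kappa(\theta)=1$.
\item[(b)] If no one-point design is locally $D$-optimal at $\theta$, then $\kappa(\theta)>1$.
\item[(c)] There is a universal constant $c>0$ such that $\kappa(\theta)\ge e^{ck}$ whenever $k\ge2$
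and all matrices $I(x,\theta)$ have rank at most one.
\end{itemize}
\end{theorem}

{\bf Proof.} By \eqref{equiv} we may assume that a locally $D$-optimal design $\xi^*$ has information
matrix $I_k$, so that $\kappa=\Gamma(\M_\theta)$. The equivalence theorem of Kiefer and Wolfowitz (1960)
gives $\tr M\le k$ on $\M_\theta$ and $\tr I(x,\theta)=k$ on the support of $\xi^*$.

(a) Define
$$
w(v)=\frac v8\quad(0\le v\le2),\qquad w(v)=\frac12\log\frac v2+\frac1{2v}\quad(v\ge2).
$$
This function is non-negative, increasing, concave and continuously differentiable, and
$v/2\le1/2+v^2w'(v)$. The function $C\mapsto\tr w(C)$ is concave with gradient $w'(C)$. Apply its tangent
inequality to the increments of $C_t$ on a partition, take expectations using \eqref{filter}, and
refine the partition. This gives
$$
E\int_0^1\tr\bigl(w'(C_t)C_tM_tC_t\bigr)dt\le\tr w(C_0),\qquad\text{hence}\qquad
U(\nu,S)\le\frac k2+\tr w(C_0).
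$$
We apply this bound conditionally on the variable $Z$ of \eqref{free}, with $\tau\le1/2$. Then
$E\tr C_0\le k/\tau$, so $E\tr w(C_0)\le kw(1/\tau)$. It follows that
$$
\log\kappa\le\frac k2\log\tau+\frac k2+kw(1/\tau)=\frac k2\log\frac e2+\frac{k\tau}2 ,
$$
and we let $\tau\to0$. If $I_k$ is the largest element of $\M_\theta$, every plan can be completed to
the constant plan $I_k$ by additional observations with information $I_k-M_t$. Hence $\kappa=1$.

(b) and (c). Let $P_1,\dots,P_k\in\M_\theta$ have trace $k$, and let $e_1,\dots,e_k$ be an orthonormal
basis, which we use as coordinate system. Put
$$
\beta=\frac1{k^2}\sum_j(e_j^TP_je_j-1)\in[-1,1],\qquad
\chi=\frac1k\tr\Bigl[\Bigl(I_k+\frac1k\sum_jP_j\Bigr)^2\Bigr].
$$
We claim that for every $\omega>0$, as $\delta\downarrow0$,
\begin{equation}\label{gain}
\frac1k\log\kappa\ge\Bigl(\frac{\omega^2\beta}8-\frac12-\chi\Bigr)\delta^2-O(\delta^3),
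\end{equation}
where the error term and the admissible range of $\delta$ depend only on $\omega$.

Let $L$ be a multiple of $2\pi/\omega$. Let the coordinates of $h$ be independent with density $g/L$ on
$[0,L]$, where $g(u)=1+\delta e^{\omega^2/2}\cos\omega u$. For small $\delta$ we have $g>0$ and
$(\log g)''\le1/2$. In a first stage observe $Z\sim N(h,I_k)$. The convolution of $g$ with the standard
normal density is $\tilde g(z)=1+\delta\cos\omega z$. The density of $Z_j$ is at most $\tilde g/L$, and
modulo the period it is proportional to $\tilde g$. The entropy of $Z_j$ is therefore at least
$\log L-E(\tilde g(Z_j)-1)=\log L-\delta^2/2$.

In a second stage use the information matrix
$$
J=\frac\delta k\sum_j\bigl(b_jP_j+(1-b_j)I_k\bigr)\in\delta\M_\theta,\qquad
b_j=\frac{1-\cos\omega Z_j}2 .
$$
Then $\tr J=k\delta$ and $\tr J^2\le k\chi\delta^2$. During this stage $C_t\le2I_k$ by the Brascamp-Lieb
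inequality. By \eqref{filter} the information gained in it is at least
$\frac12E\tr(JC)-E\tr J^2$, where $C$ is the posterior covariance given $Z$.

The matrix $C$ is diagonal. Its entries are one plus the second derivative of the log-density of
$Z_j$. As $L\to\infty$ they differ by $o_P(1)$ from $1+d_j$, where
$$
d_j=(\log\tilde g)''(Z_j)=-\omega^2\delta\cos\omega Z_j+O(\delta^2).
$$
The pairs $(b_j,d_j)$ are independent, with $Ed_j=O(\delta^2)$ and
${\rm Cov}(b_j,d_j)=\omega^2\delta/4+O(\delta^2)$. Consequently
$$
E\tr(JC)\to k\delta\bigl(1+Ed_1+\beta\,{\rm Cov}(b_1,d_1)\bigr).
$$
The two stages form a plan for $(1+\delta)\M_\theta$. By \eqref{equiv},
$$
\frac1k\log\kappa+\frac12\log(1+\delta)\ge-\frac{\delta^2}2+\frac\delta2
+\frac{\omega^2\beta\delta^2}8-\chi\delta^2-O(\delta^3),
$$
which proves \eqref{gain}.

In case (b) take $P_1=I(x,\theta)$ for a support point $x$ of $\xi^*$, and $P_j=I_k$ for $j>1$. Since
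$P_1\ne I_k$ and $\tr P_1=k$, we can choose $e_1$ with $e_1^TP_1e_1>1$. Then $\beta>0$, and
\eqref{gain} is positive for large $\omega$ and small $\delta$.

In case (c) draw $x_1,\dots,x_k$ independently from $\xi^*$, and write
$P_j=I(x_j,\theta)=ku_ju_j^T$ with unit vectors $u_j$. Let $e_1,\dots,e_k$ be their Gram-Schmidt
orthonormalization, with an arbitrary new orthogonal vector whenever a residual vanishes. Since
$Eu_ju_j^T=I_k/k$, we have $E(e_j^Tu_j)^2=1-(j-1)/k$ and $E\tr[(\sum_ju_ju_j^T)^2]=2k-1$. Hence
$E\beta=(k-1)/(2k)\ge1/4$ and $E\chi\le5$. Averaging \eqref{gain} with $\omega=16$ gives
$k^{-1}\log\kappa\ge\frac52\delta^2-O(\delta^3)$ with an absolute error constant. A small absolute
$\delta$ completes the proof. \hfill$\Box$

\begin{example}
{\rm Consider the EMAX model with mean $\theta_0+\theta_1x/(x+\theta_2)$ on $\X=[0,b]$ and normal errors
of known variance. Let $\Theta$ be a box with $\theta_1\ge0$ and $\theta_2>0$. Put $r=b/(b+\theta_2)$ and
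$x/(x+\theta_2)=rs$, where $s\in[0,1]$. The gradient of the mean is a linear image of $(1,s,s^2)^T$ with
determinant $\theta_1r^3/\theta_2$. By \eqref{equiv} the function $\kappa$ is constant, and by Theorem
\ref{kappa} it exceeds one. The optimal priors for sequential designs converge weakly to the
distribution with density proportional to
$$
\frac{\theta_1}{\theta_2(b+\theta_2)^3}.
$$

In general $\kappa$ is not constant, so the limiting prior need not be proportional to $D$. For
instance, suppose that one of two conditions yields an observation from
$N((\theta_1,\theta_2)^T,I_2)$ and the other an observation from $N(\theta_1^2/2,1)$. Theorem
\ref{kappa} gives $\kappa=1$ for $\theta_1^2\le1$ and $\kappa>1$ for $\theta_1^2>2$.}
\end{example}

Some questions remain open. The constant $c$ obtained from the proof is extremely small, and we do not
know the value of $\kappa$ in any case where it exceeds one. We also do not know whether $e/2$ is the
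best constant in Theorem \ref{kappa}(a). In the setting of Section \ref{sec4} with $k$ of order
$\sqrt N$, we have not determined the exact constants.

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Arias-Castro, E., Cand\`es, E.J. and Davenport, M.A. (2013). On the fundamental limits of adaptive sensing. {\it IEEE Trans. Inform. Theory} 59, 472--481.
\item Ben-David, S., P\'al, D. and Shalev-Shwartz, S. (2009). Agnostic online learning. {\it Proc. 22nd Conference on Learning Theory}.
\item Bernardo, J.M. (1979). Reference posterior distributions for Bayesian inference. {\it J. Roy. Statist. Soc. B} 41, 113--147.
\item Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems. {\it J. Funct. Anal.} 22, 366--389.
\item Burghaus, I. and Dette, H. (2013). Optimal designs for nonlinear regression models with respect to non-informative priors. arXiv:1311.0835.
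\item Cesa-Bianchi, N., Long, P.M. and Warmuth, M.K. (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. {\it IEEE Trans. Neural Networks} 7, 604--619.
\item Chiurtu, N. and Rimoldi, B. (2000). Varying the antenna locations to optimize the capacity of multi-antenna Gaussian channels. {\it Proc. IEEE ICASSP}.
\item Clarke, B.S. and Barron, A.R. (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. {\it J. Statist. Plann. Inference} 41, 37--60.
\item Cover, T.M. and Thomas, J.A. (2006). {\it Elements of Information Theory}, 2nd ed. Wiley.
\item Douady, A. and Earle, C.J. (1986). Conformally natural extension of homeomorphisms of the circle. {\it Acta Math.} 157, 23--48.
\item Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. {\it Geom. Funct. Anal.} 23, 532--569.
\item Firth, D. and Hinde, J.P. (1997). Parameter neutral optimum design for non-linear models. {\it J. Roy. Statist. Soc. B} 59, 799--811.
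\item Hersch, J. (1970). Quatre propri\'et\'es isop\'erim\'etriques de membranes sph\'eriques homog\`enes. {\it C. R. Acad. Sci. Paris A} 270, 1645--1648.
\item Jacod, J. and Shiryaev, A.N. (2003). {\it Limit Theorems for Stochastic Processes}, 2nd ed. Springer.
\item Kadota, T.T., Zakai, M. and Ziv, J. (1971). Mutual information of the white Gaussian channel with and without feedback. {\it IEEE Trans. Inform. Theory} 17, 368--371.
\item Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. {\it Canad. J. Math.} 12, 363--366.
\item Kujala, J.V. (2016). Asymptotic optimality of myopic information-based strategies for Bayesian adaptive estimation. {\it Bernoulli} 22, 615--651.
\item Lindley, D.V. (1956). On a measure of the information provided by an experiment. {\it Ann. Math. Statist.} 27, 986--1005.
\item Liptser, R.S. and Shiryaev, A.N. (2001). {\it Statistics of Random Processes I, II}, 2nd ed. Springer.
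\item Liu, Z., Attias, I. and Roy, D.M. (2024). Sequential probability assignment with contexts: minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood. arXiv:2410.03849.
\item Paninski, L. (2005). Asymptotic theory of information-theoretic experimental design. {\it Neural Comput.} 17, 1480--1507.
\item Polson, N.G. (1992). On the expected amount of information from a non-linear model. {\it J. Roy. Statist. Soc. B} 54, 889--895.
\item Robbins, H. (1970). Sequential estimation of an integer mean. In {\it Scientists at Work: Festschrift in Honour of Herman Wold}. Almqvist and Wiksell.
\item Schalkwijk, J.P.M. and Kailath, T. (1966). A coding scheme for additive noise channels with feedback I. {\it IEEE Trans. Inform. Theory} 12, 172--182.
\item Sun, D. and Berger, J.O. (2008). Objective Bayesian analysis under sequential experimentation. {\it IMS Collections} 3, 19--32.
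\end{list}

\end{document}
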